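# Transfer Learning for Linear Discriminant Analysis with Many Heterogeneous Domains: The Optimal Error and a Square-Root Barrier to Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much a target classification problem can gain from many source domains whose means and spiked covariance matrices all differ. Each of $K$ domains supplies order $p$ Gaussian observations in dimension $p$. The spikes may lie below the eigenvalue separation threshold, and they may be aligned arbitrarily with one another and with the class means. For $K\le\sqrt p/\log^2p$, the smallest error over all classifiers is given by a matrix fixed-point equation, up to an arbitrarily small relative change in the sample sizes. The lower bound holds for an oracle that knows all spike strengths and all inner products among the means and spike directions. A single classifier that knows none of them attains it. For $K\le p^{1/3}/\log^2p$, it is attained in polynomial time. The exponent $1/2$ is sharp. Whenever $K/\sqrt p\to\infty$, there is a family of models on which the oracle reaches the Bayes error, while no single classifier gains anything from the sources in the worst case.

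## 1 Introduction

The linear discriminant of Fisher (1936) separates two Gaussian classes along the direction $\Sigma^{-1}\mu$. When the dimension is comparable to the sample size, this direction cannot in general be estimated consistently, and the error stays above the Bayes error; see Dobriban and Wager (2018).

Data from related domains can close part of the gap. Nguyen and Couillet (2023) compute the limiting Bayes risk for a fixed number of tasks with isotropic covariances. Zhang, Auddy and Li (2025) find the best weighted sum of regularized discriminant directions under a random-effects model.

Our starting point is Zhang, Fan, Luo and Hu (2026), abbreviated ZFLH. They write the mean difference of each domain as a shared signal plus a deviation, and give each domain its own spiked covariance in the sense of Johnstone (2001). For fixed $K$, they compute the error of a weighted sum of domainwise directions, called TLDA, and estimate the best weights. Their formula depends on the inner products between spike directions of different domains. They leave open how to find the useful sources automatically when some are only weakly related to the target.

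This raises three questions. What is the smallest error over all classifiers? Can it be reached without knowing how the domains are aligned? For how many domains is that possible? We answer them as follows.

1. For $K\le\sqrt p/\log^2p$, a fixed-point equation gives a lower bound for every classifier, even one that knows the model up to a rotation (Theorem 1).
2. In the same range, one data-driven classifier attains this bound. A polynomial-time classifier attains it for $K\le p^{1/3}/\log^2p$ (Theorem 2).
3. For $K/\sqrt p\to\infty$, not knowing the alignments can cost the entire benefit of transfer (Theorem 3).

The optimal classifier treats source covariances as information about the target signal. Multiplying a rough estimate of a spike direction by a sample covariance matrix gives a new, nearly independent estimate. This improves the estimate of every aligned direction, so information travels along chains of domains. A weighted sum of domainwise directions misses this effect, and its error can be near $1/2$ when the optimum is near zero (Corollary 2).

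Our equation is of the state-evolution type known for multi-view spiked models of fixed rank; see Barbier and Reeves (2020) and Rossetti and Reeves (2023). Yang, Sen and Lu (2026) find the spectral threshold for a fixed number of Wigner views with a known Gram matrix. Du, Hu and Lepsveridze (2026) give parameter-free methods for two views, and Yang, Sen and Lu list the extension to more views as open. Here the Gram matrix is unknown and its size grows polynomially in $p$. The error depends on only a few of the latent directions, so accuracy on average over directions does not suffice. Obstructions to adaptation in multi-source learning are studied at the level of rates by Hanneke and Kpotufe (2022) and Chakraborty and Maity (2026). Theorem 3 concerns the limiting error itself.

The proofs borrow several ideas. Conditioning on an iteration before taking a second moment follows Bolthausen (2019). The second-moment method for spiked models is developed by Perry et al. (2018) and Banks et al. (2018). Adaptive queries to a Wishart matrix are analyzed by Braverman et al. (2020). Our reuse of held-out data follows Blum and Hardt (2015). The stability estimate in Lemma 1, whose constant is free of $K$, is a matrix analogue of the comparison argument of Brezis and Oswald (1986).

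Section 2 states the results, Section 3 lists what remains open, and the Appendix contains the proofs. We report no numerical experiments.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\preceq$ for the positive semidefinite order, and $A^\dagger$ for the pseudoinverse. The orthogonal projection onto $\mathcal H$ is $P_{\mathcal H}$, and $\Phi$ is the standard normal distribution function. The constants $c,C>0$ do not depend on $p$ or $K$. Limits are taken as $p\to\infty$, and all model parameters may vary with $p$.

## 2 Optimal transfer for linear discriminant analysis

Domain $k=1,\dots,K$ contains $n_{k,\pm}$ independent observations from $N(\mu_{\pm,k},\Sigma_k)$. The domains are independent, and domain $K$ is the target. Put
$$
\mu_k=\mu_{+,k}-\mu_{-,k},\qquad n_k=n_{k,+}+n_{k,-},\qquad \gamma_k=\frac p{n_k},\qquad \tau_k=\frac p{n_{k,+}}+\frac p{n_{k,-}}.
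$$
A classifier $\hat y$ is any measurable, possibly randomized, function of the training data and a test point. The test point comes from the target with equal class priors. We write $\mathrm{Err}(\hat y)$ for the misclassification probability, averaged over the training data.

**Assumption 1.** There are constants $C_0\ge2$ and $r\ge1$ such that, for every $k$,
$$
\|\mu_k\|\le C_0,\qquad \operatorname{rank}(\Sigma_k-I)\le r,\qquad C_0^{-1}I\preceq\Sigma_k\preceq C_0I,\qquad C_0^{-1}\le n_{k,\pm}/p\le C_0 .
$$

**Assumption 2.** If $\gamma_k\ge1$, then $\Sigma_k\succeq I$.

*Remark.* Like ZFLH, we treat the noise levels as known, and we scale them to one. Their model $\mu_k=\bar\mu+\delta_k$ is covered by conditioning on the deviations. Assumption 2 is their restriction on lower spikes, and only Theorem 1 and its consequences use it. We do not require separated spikes or fixed $K$. Unlike ZFLH, we require Gaussian data.

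Our benchmark is the *oracle error*
$$
\mathrm{Err}^*=\inf_{\hat y}\ \sup\ \mathrm{Err}(\hat y).
$$
The supremum runs over all class midpoints and all rotated models $(O\mu_k,\,O\Sigma_kO^\top)_{k\le K}$ with $O$ orthogonal. The classifier may therefore use every spike strength and every inner product among means and spike directions. In particular, it may use the oracle weights of ZFLH.

### 2.1 The optimal error

Let the columns of $V\in\mathbb R^{p\times d}$ be an orthonormal basis for the span of all mean differences and spike directions. Thus $d\le(r+1)K$. Put
$$
m_k=V^\top\mu_k,\qquad \Lambda_k=V^\top(\Sigma_k-I)V .
$$
For a $d\times d$ matrix $R\succeq0$, define
$$
\mathcal F(R)=\sum_{k=1}^K\Big\{\frac{m_km_k^\top}{\tau_k}+\frac1{\gamma_k}\Lambda_k(R^{-1}+I+\Lambda_k)^{-1}\Lambda_k\Big\},\qquad
\rho(R)=m_K^\top(R^{-1}+I+\Lambda_K)^{-1}m_K .
$$
Both expressions extend to singular $R$ by continuity.

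**Proposition 1.** Under Assumption 1, for each $s\in[1/2,2]$ the equation
$$
R=s\,\mathcal F(R) \tag{1}
$$
has a positive semidefinite solution, obtained by iterating from $R=0$. All such solutions give the same value $\rho_s=\rho(R)$. The function $s\mapsto\rho_s$ is nondecreasing and $CK$-Lipschitz.

Define
$$
\mathcal E(s)=\Phi\big(-\tfrac12\sqrt{\rho_s}\big).
$$

*Remark.* The factor $s$ amounts to multiplying every sample size by $s$. The matrix $R$ measures how precisely $V$ can be learned. In $\mathcal F$, the first term of each domain comes from its labels. The second comes from its covariance and grows with what is already known about its spike directions.

**Theorem 1.** Suppose that Assumptions 1 and 2 hold and $K\le\sqrt p/\log^2p$. For every fixed $s\in(1,2]$,
$$
\mathrm{Err}^*\ge\mathcal E(s)-o(1).
$$

### 2.2 Data-driven classifiers

Set
$$
\epsilon=\log^{-1/8}p,\qquad T=\lceil\log^{5/4}p\rceil,\qquad D=(r+1)K(T+1),\qquad h=\lfloor p\log^{-1/4}p\rfloor .
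$$
Hold out $h$ target observations from each class. In each domain, the remaining observations give a sample mean difference $\hat\mu_k$ and within-class orthonormal contrasts. The contrasts are independent $N(0,\Sigma_k)$ vectors, independent of $\hat\mu_k$.

From the contrasts of each domain, reserve $T$ pairs of batches, each batch of size $\lfloor p\log^{-3/2}p\rfloor$. The other contrasts form the rows of $X_k$, and we put $S_k=X_k^\top X_k$. Only a vanishing fraction of each sample has been set aside.

**The greedy classifier $\hat y_{\rm G}$.** Start from $\mathcal H=\operatorname{span}(\hat\mu_1,\dots,\hat\mu_K)$ and $\mathcal W_k=\{0\}$ for all $k$.

1. For each $k$, let $S',S''$ be the sample covariances of its current pair of batches. Symmetrize $P_{\mathcal H}(S'-I)(S''-I)P_{\mathcal H}$, and keep only the positive eigenvalues among its $r$ largest. Call the result $\hat A_k$, and put
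$$
\hat\psi_k(\mathcal W)=\log\det(I+K\,P_{\mathcal W}\hat A_kP_{\mathcal W}).
$$
2. Find the first $k$ with $\hat\psi_k(\mathcal H)-\hat\psi_k(\mathcal W_k)>\epsilon$. *Update* this domain: add the range of $\hat A_k$ to $\mathcal W_k$, add $S_k\mathcal W_k$ to $\mathcal H$, and move to its next pair of batches. Return to step 1.
3. Stop when no such $k$ exists or a domain has run out of batches. Apply Fisher's rule to $P_{\mathcal H}x$, trained on the held-out target observations.

There are at most $KT$ updates, so the procedure runs in polynomial time. Step 2 selects the sources automatically.

**The search classifier $\hat y_{\rm S}$.** Consider all rules $x\mapsto\operatorname{sign}(c_0+\sum_{i\le D}c_iz_i^\top x)$ in which
$$
z_i=\hat\mu_i\quad(i\le K),\qquad z_i=S_{k_i}\sum_{j<i}c_{ij}z_j\quad(K<i\le D).
$$
Choose the indices $k_i$ and the real coefficients to minimize the number of mistakes on the held-out target observations.

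Both classifiers use only the data and the rank bound $r$.

**Theorem 2.** Fix $s\in[1/2,1)$. The following bounds hold uniformly over models satisfying Assumption 1.

(a) If $K\le\sqrt p/\log^2p$, then $\mathrm{Err}(\hat y_{\rm S})\le\mathcal E(s)+o(1)$.

(b) If $K\le p^{1/3}/\log^2p$, then $\mathrm{Err}(\hat y_{\rm G})\le\mathcal E(s)+o(1)$.

**Corollary 1.** Under the conditions of Theorem 1, suppose that $K$ is bounded, or that $\mathcal E(\cdot)$ converges pointwise to a function continuous at $1$. Then
$$
\mathrm{Err}^*=\mathcal E(1)+o(1)=\mathrm{Err}(\hat y_{\rm S})+o(1).
$$
The same holds for $\hat y_{\rm G}$ when $K\le p^{1/3}/\log^2p$.

*Remark.* Any limit of $\mathcal E$ is monotone, so continuity fails for at most countably many scalings of the sample sizes. Corollary 3 shows that jumps do occur.

We next compare the optimum with TLDA.

**Corollary 2.** Let $K$ be fixed and let Assumptions 1 and 2 hold.

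(a) Suppose $\|(\Sigma_k-I)\mu_l\|\to0$ for all $k,l$. Then $\rho_1=u^\top A^{-1}u+o(1)$, where $u_k=\mu_k^\top\mu_K$ and $A_{kl}=\mu_k^\top\mu_l+\tau_k\mathbf 1_{k=l}$. Hence TLDA with optimal weights and intercept is optimal among all classifiers when the shared signal is orthogonal to the spikes.

(b) For every $\zeta>0$, there is a two-domain model satisfying the assumptions of ZFLH in which the limiting optimal error is below $\zeta$, while that of their heterogeneous classifier TLDA-E exceeds $1/2-\zeta$ for all weights.

Many weakly aligned sources can produce an all-or-nothing transition.

**Corollary 3.** Let $K\to\infty$ with $K\le\sqrt p/\log^2p$. Let $u,w_1,\dots,w_{K-1}$ be orthonormal, and fix $\kappa,\lambda,\gamma,\tau>0$. Suppose that $\mu_K=\kappa u$, $\Sigma_K=I$ and $\tau_K=\tau$, and that for $k<K$,
$$
\mu_k=0,\qquad\gamma_k=\gamma,\qquad\Sigma_k=I+\lambda v_kv_k^\top,\qquad v_k=au+\sqrt{1-a^2}\,w_k,\qquad a=K^{-1/3}.
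$$
If $\lambda>\sqrt\gamma$, then $\mathrm{Err}^*$ tends to the Bayes error $\Phi(-\kappa/2)$. If $\lambda<\sqrt\gamma$, it tends to the target-only error $\Phi\big(-\kappa^2/(2\sqrt{\kappa^2+\tau})\big)$.

### 2.3 The barrier at $\sqrt p$ domains

**Theorem 3.** Suppose $K/\sqrt p\to\infty$. Fix $\kappa\in(0,C_0]$ and any sample sizes allowed by Assumption 1. There is a family $\Theta_p$ of models satisfying Assumptions 1 and 2, with $r=1$, $\Sigma_K=I$ and $\|\mu_K\|=\kappa$, such that the following hold.

(a) Uniformly over $\Theta_p$, the oracle error $\mathrm{Err}^*$ tends to the Bayes error $\Phi(-\kappa/2)$. So does $\mathcal E(s)$ for every $s\in[1/2,2]$.

(b) Every classifier $\hat y$ satisfies
$$
\sup_{\Theta_p}\mathrm{Err}(\hat y)\ge\Phi\Big(-\frac{\kappa^2}{2\sqrt{\kappa^2+\tau_K}}\Big)-o(1).
$$

*Remark.* The bound in (b) is the error obtained by discarding all sources. If $\kappa$ is large and $\tau_K$ is much larger than $\kappa^4$, the errors in (a) and (b) are close to $0$ and $1/2$. The obstruction comes from the order $K^2$ unknown cross-domain inner products.

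## 3 Conclusion

Equation (1) describes the best possible transfer among heterogeneous spiked domains. The alignments need not be known when $K$ is below $\sqrt p$ by a logarithmic factor, and they can be indispensable when $K$ is above $\sqrt p$.

Three questions remain. We have not removed the logarithmic gap between Theorems 2 and 3. We do not know whether polynomial time suffices for $K$ between $p^{1/3}$ and $p^{1/2}$. We also do not know whether Theorem 1 holds for larger $K$.

## References

Banks, J., Moore, C., Vershynin, R., Verzelen, N. and Xu, J. (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Trans. Inform. Theory* 64.

Barbier, J. and Reeves, G. (2020). Information-theoretic limits of a multiview low-rank symmetric spiked matrix model. arXiv:2005.08017.

Blum, A. and Hardt, M. (2015). The Ladder: a reliable leaderboard for machine learning competitions. *ICML*.

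Bolthausen, E. (2019). A Morita type proof of the replica-symmetric formula for SK. In *Statistical Mechanics of Classical and Disordered Systems*. Springer.

Braverman, M., Hazan, E., Simchowitz, M. and Woodworth, B. (2020). The gradient complexity of linear regression. *COLT*.

Brezis, H. and Oswald, L. (1986). Remarks on sublinear elliptic equations. *Nonlinear Anal.* 10.

Chakraborty, A. and Maity, S. (2026). The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471.

Dobriban, E. and Wager, S. (2018). High-dimensional asymptotics of prediction: ridge regression and classification. *Ann. Statist.* 46.

Du, H., Hu, H. and Lepsveridze, S. (2026). Optimal spectral algorithms for correlated two-view models in high dimensions. arXiv:2605.19364.

Eaton, M. L. (1989). *Group Invariance Applications in Statistics*. IMS.

Fisher, R. A. (1936). The use of multiple measurements in taxonomic problems. *Ann. Eugenics* 7.

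Hanneke, S. and Kpotufe, S. (2022). A no-free-lunch theorem for multitask learning. *Ann. Statist.* 50.

Johnstone, I. M. (2001). On the distribution of the largest eigenvalue in principal components analysis. *Ann. Statist.* 29.

Nguyen, M.-T. and Couillet, R. (2023). Asymptotic Bayes risk of semi-supervised multitask learning on Gaussian mixture. arXiv:2303.02048.

Perry, A., Wein, A. S., Bandeira, A. S. and Moitra, A. (2018). Optimality and sub-optimality of PCA I: spiked random matrix models. *Ann. Statist.* 46.

Rossetti, R. and Reeves, G. (2023). Approximate message passing for the matrix tensor product model. arXiv:2306.15580.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133.

Yang, X., Sen, S. and Lu, Y. M. (2026). Sharp spectral thresholds for multi-view spiked Wigner models. arXiv:2605.19894.

Zhang, H., Auddy, A. and Li, H. (2025). Transfer learning via regularized random-effects linear discriminant analysis. arXiv:2501.02411.

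Zhang, Y., Fan, Y., Luo, W. and Hu, J. (2026). Transfer learning for linear discriminant analysis with a shared classification signal. arXiv:2607.06936.

## A Appendix

### A.1 Proof of Proposition 1

To each $R\succeq0$ we attach $N=(I+R)^{-1}$ and $Q=I-N$. Primes and subscripts carry over. For $0\preceq Q\preceq I$, define
$$
\Xi_k(Q)=Q(I+\Lambda_kQ)^{-1},\qquad F_k(Q)=\Lambda_k\Xi_k(Q)\Lambda_k,\qquad L_k(Q)=\Lambda_k-F_k(Q)=(I+\Lambda_kQ)^{-1}\Lambda_k .
$$
Then $\Xi_k(Q)=(R^{-1}+I+\Lambda_k)^{-1}$. We use three elementary facts.

**(F1)** If $Q=A^\top A$, then $\Xi_k(Q)=A^\top(I+A\Lambda_kA^\top)^{-1}A$, and the inverted matrix has spectrum in $[C_0^{-1},C_0]$. Thus $\Xi_k,F_k,L_k$ are symmetric and bounded. If $Q=V^\top PV$ for a projection $P$, then $\Xi_k(Q)=V^\top(P\Sigma_kP)^\dagger V$. The Bayes error based on $Px$ is therefore $\Phi(-\sqrt{\rho(R)}/2)$.

**(F2)** Let $Q\preceq Q'\preceq I$ and $\Delta=Q'-Q$. Stack $Q^{1/2}$ and $\Delta^{1/2}$ to form $A$ in (F1), and invert by blocks. The Schur complement again has spectrum in $[C_0^{-1},C_0]$, so
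$$
C_0^{-1}M^\top\Delta M\preceq\Xi_k(Q')-\Xi_k(Q)\preceq C_0M^\top\Delta M,\qquad M=(I+\Lambda_kQ)^{-1}=I-L_k(Q)Q .
$$

**(F3)** With $B=(I+\Lambda_k)^{-1}$, we have $\Xi_k=B-B(R+B)^{-1}B$. Hence $\mathcal F$ and $\rho$ are monotone, concave and bounded as functions of $R$. The derivative of $\mathcal F$ is
$$
\mathcal F'(R)[A]=\sum_k\gamma_k^{-1}L_k(Q)\,NAN\,L_k(Q).
$$
For any $J\succeq0$, iterating $s\mathcal F+J$ downward from its upper bound gives a fixed point. It dominates every $R\succeq0$ with $R\preceq s\mathcal F(R)+J$.

**Lemma 1.** Let $s\in[1/2,2]$. Suppose that $R,R'',E_1,E_2\succeq0$ satisfy
$$
R\succeq s\mathcal F(R)-E_1,\qquad R''\preceq s\mathcal F(R'')+E_2 .
$$
Then $\rho(R'')\le\rho(R)+C\operatorname{tr}(E_1+E_2)$, where $C$ depends only on $C_0$.

*Proof.* Put $E=E_1+E_2$ and $J=R-s\mathcal F(R)+E\succeq E_2$. By (F3), the map $s\mathcal F+J$ has a fixed point $R'$ dominating both $R$ and $R''$. It suffices to bound $\rho(R')-\rho(R)$.

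Write $\omega_k=s/\gamma_k$ and $H=J+s\mathcal F(0)$. Abbreviate $F_k=F_k(Q)$ and $F_k'=F_k(Q')$, and similarly $L_k,L_k'$. Then
$$
R'=H+\sum_k\omega_kF_k',\qquad R=H-E+\sum_k\omega_kF_k . \tag{2}
$$
Let $\Delta=Q'-Q\succeq0$ and $\Gamma_k=F_k'-F_k\succeq0$. The resolvent identity gives
$$
\Gamma_k=L_k-L_k'=L_k'\Delta L_k,\qquad R'-R=(I+R')\Delta(I+R).
$$

We compute $\operatorname{tr}(R'Q-RQ')$ in two ways. Since $R'=Q'(I+R')$ and $R=(I+R)Q$, it equals
$$
\operatorname{tr}\{Q'(R'-R)Q\}=\operatorname{tr}\{Q(R'-R)Q\}+\operatorname{tr}\{\Delta(I+R')\Delta R\}.
$$
Alternatively, substitute (2). Since $F_k'=\Lambda_kQ'L_k'$ and $F_k=L_kQ\Lambda_k$,
$$
\operatorname{tr}(F_k'Q-F_kQ')=-\operatorname{tr}(\Lambda_kQ'\Gamma_kQ)=-\operatorname{tr}(\Lambda_kQ\Gamma_kQ)-\operatorname{tr}(\Delta L_k'\Delta F_k).
$$
Equating the two results and using $R'-R=E+\sum_k\omega_k\Gamma_k$, we obtain
$$
\begin{aligned}
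&\operatorname{tr}(H\Delta)+\sum_k\omega_k\operatorname{tr}\{(I+\Lambda_k)Q\Gamma_kQ\}\\
&\qquad=\operatorname{tr}\{E(Q'-Q^2)\}-\operatorname{tr}\{\Delta(I+R')\Delta R\}-\sum_k\omega_k\operatorname{tr}(\Delta L_k'\Delta F_k).
\end{aligned}\tag{3}
$$

Put $a=1-C_0^{-1}$, so that $\Lambda_k\succeq-aI$. The map $\Lambda\mapsto(I+\Lambda Q')^{-1}\Lambda$ is monotone, because its derivative in direction $A$ is $(I+\Lambda Q')^{-1}A(I+Q'\Lambda)^{-1}$. Hence $L_k'\succeq-\Omega$, where $\Omega=a(I-aQ')^{-1}$. This matrix satisfies both $\Omega\preceq I+R'$ and $\Omega\preceq C_0I$. Also $\sum_k\omega_kF_k\preceq R+E$ by (2). Therefore
$$
-\sum_k\omega_k\operatorname{tr}(\Delta L_k'\Delta F_k)\le\operatorname{tr}\{\Delta\Omega\Delta(R+E)\}\le\operatorname{tr}\{\Delta(I+R')\Delta R\}+C_0\operatorname{tr}E .
$$
So the right side of (3) is at most $(1+C_0)\operatorname{tr}E$.

All terms on the left side of (3) are nonnegative. Keeping those of the target gives
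$$
m_K^\top\Delta m_K+\operatorname{tr}(Q\Gamma_KQ)\le C\operatorname{tr}E .
$$
By (F2), $L_K\Delta L_K\preceq C_0\Gamma_K$, and
$$
\rho(R')-\rho(R)\le C_0\|\Delta^{1/2}(m_K-L_KQm_K)\|^2\le C\{m_K^\top\Delta m_K+\operatorname{tr}(Q\Gamma_KQ)\}.\qquad\square
$$

We now prove the proposition. The iteration from zero is increasing and bounded, so it converges to a solution. Lemma 1 with $E_1=E_2=0$ shows that $\rho_s$ is well defined and nondecreasing. If $R$ solves (1) for $s'<s$, apply Lemma 1 with $E_1=(s-s')\mathcal F(R)$. Its trace is at most $CK(s-s')$, which gives the Lipschitz bound. $\square$

### A.2 Proof of Theorem 1

Let $X_k$ be independent matrices with $n_k'\asymp p$ independent $N(0,\Sigma_k)$ rows. An *exploration* builds subspaces $\{0\}=\mathcal H^{(0)}\subset\mathcal H^{(1)}\subset\cdots$ by adding one vector at each step.

- The initial steps add vectors $\sqrt p\,Vb+\Sigma^{1/2}g$. Here $b$ is deterministic, $\Sigma\in\{I,\Sigma_1,\dots,\Sigma_K\}$, and the vectors $g$ are standard Gaussian, independent of each other and of the $X_k$. An example is $\sqrt{p/\tau_k}\,\hat\mu_k$, with $b=m_k/\sqrt{\tau_k}$.
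- Each later step chooses a domain $k$ and a *query* $w$ in the current subspace, and adds $X_k^\top X_kw$. The choice may depend on the parameters, on independent randomness, and on the vectors already added.

Let $\mathcal W_k$ be the span of the queries made so far to domain $k$. Queries already in $\mathcal W_k$ are skipped. After step $i$, let $R^{(i)}$ correspond to $Q=V^\top P_{\mathcal H^{(i)}}V$, and put
$$
G^{(i)}=\sum_{\text{initial steps so far}}bb^\top+\sum_k\frac{n_k'}p\,F_k(V^\top P_{\mathcal W_k}V).
$$

**Lemma 2.** Suppose an exploration has at most $D=o(p)$ steps. With probability tending to one, for all $0\le i\le j$,
$$
\pm\big\{(R^{(j)}-R^{(i)})-(G^{(j)}-G^{(i)})\big\}\preceq\epsilon\,(G^{(j)}-G^{(i)})+\frac{CD}{\epsilon p}(I+G^{(j)}).
$$

*Proof.* Orthonormalize the queries to domain $k$ in the inner product given by $\Sigma_k$. This changes none of the subspaces. Fix $k$, denote its queries by $w_1,w_2,\dots$, and write $X_k=Z\Sigma_k^{1/2}$ and $o_l=\Sigma_k^{1/2}w_l$.

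Let $\chi_lu_l$, with $\|u_l\|=1$, be the component of $Zo_l$ orthogonal to $u_1,\dots,u_{l-1}$. Given the past, the block of $Z$ orthogonal to the earlier $u$'s on the left and the earlier $o$'s on the right is standard Gaussian. Hence $\chi_l^2$ is chi-squared with $n_k'-l+1$ degrees of freedom, and
$$
Z^\top u_l=\chi_lo_l+g_l-\sum_{l'\le l}(o_{l'}^\top g_l)\,o_{l'}
$$
for a standard Gaussian vector $g_l$ independent of the past.

Step $l$ enlarges the subspace by $\Sigma_k^{1/2}Z^\top u_l$. All $w_{l'}$ with $l'\le l$ already lie in the subspace, so we may instead add
$$
y_l=V\Lambda_kV^\top\sum_{l'\le l}\big(\chi_l\mathbf 1_{l'=l}-o_{l'}^\top g_l\big)w_{l'}+\Sigma_k^{1/2}g_l .
$$
Attach to this step the vector $b_l=\sqrt{n_k'/p}\,\Lambda_kV^\top w_l$. By (F1), $G^{(i)}$ is the sum of $bb^\top$ over the first $i$ steps.

Collect the added vectors, the $b$'s and the $g$'s from all steps, in order, as the columns of $Y$, $B$ and $\mathsf G$. A matrix of size at most $D\times D$ whose columns are conditionally centered Gaussian with bounded covariance has norm at most $C\sqrt D$, except with probability $e^{-D}$. This follows from the usual net argument. Also, all $|\chi_l-\sqrt{n_k'}|$ are at most $C\sqrt D$ with probability tending to one. Thus
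$$
p^{-1/2}V^\top Y=B+BE_1+E_2,\qquad \|E_1\|+\|E_2\|\le C\sqrt{D/p}, \tag{4}
$$
with $E_1$ upper triangular.

Next, $(I-VV^\top)Y=(I-VV^\top)\mathsf G$. Write its QR decomposition as $\sqrt p\,O\Upsilon$. Bartlett's decomposition gives $\|\Upsilon-I\|\le C\sqrt{D/p}$ with probability tending to one. Therefore
$$
p^{-1/2}Y\Upsilon^{-1}=V\tilde B+O,
$$
where $\tilde B$ again has the form (4), and $O$ has orthonormal columns orthogonal to $V$. The first $i$ columns of this matrix span $\mathcal H^{(i)}$. If $\tilde B_i$ denotes the first $i$ columns of $\tilde B$, then
$$
V^\top P_{\mathcal H^{(i)}}V=\tilde B_i(I+\tilde B_i^\top\tilde B_i)^{-1}\tilde B_i^\top,\qquad\text{so}\qquad R^{(i)}=\tilde B_i\tilde B_i^\top .
$$

Write columns $i+1,\dots,j$ of $\tilde B$ as $B_*+E_*$, with $B_*$ the corresponding columns of $B$. By (4) and triangularity, $E_*E_*^\top\preceq C(D/p)(I+G^{(j)})$. The lemma now follows from
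$$
\pm(B_*E_*^\top+E_*B_*^\top)\preceq\epsilon B_*B_*^\top+\epsilon^{-1}E_*E_*^\top.\qquad\square
$$

The next lemma will show that the unexplored data are of no further use.

**Lemma 3.** Let $U$ be a uniformly distributed $p'\times d$ matrix with orthonormal columns, where $p'/p\to1$, $d^2=o(p)$ and $K\le p$. Given $U$, let $\tilde X_1,\dots,\tilde X_K$ be independent Gaussian matrices. Suppose $\tilde X_k$ has mean $M_kU^\top$ and between $n_k/2$ and $n_k$ independent rows, each with covariance $I+U\tilde\Lambda_kU^\top\succeq C_0^{-1}I$. Assume:

1. each $\tilde\Lambda_k$ has rank at most $r$, and either $\tilde\Lambda_k\succeq0$ or $\|\tilde\Lambda_k\|<1$;
2. $\sum_k\gamma_k^{-1}\operatorname{tr}(\tilde\Lambda_kA\tilde\Lambda_kA)\le\beta\|A\|_F^2$ for all symmetric $A$, with a constant $\beta<1$;
3. $\sum_k\|M_k\|_F^2=o(p)$.

Then $\hat u^\top Ua\to0$ in probability for every unit vector $a$ and every randomized estimator $\hat u$ with $\|\hat u\|\le1$.

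*Proof.* In a domain with $\tilde\Lambda_k\succeq0$ and $n$ rows, use the Gaussian factor representation and take the polar decomposition of the factors. This gives
$$
\tilde X_k=M_kU^\top+\Psi_kA_kU^\top+Z_k .
$$
Here $\Psi_k$ is a uniform $n\times r$ frame, $Z_k$ is standard Gaussian, and $\Psi_k,A_k,Z_k,U$ are independent. With probability tending to one, $A_k^\top A_k\preceq(1+o(1))\,n\tilde\Lambda_k$ in all such domains. Condition on matrices $A_k$ with this property.

Fix $\zeta>0$ and let $\mathcal A=\{|\hat u^\top Ua|>\zeta\}$. The Cauchy–Schwarz inequality for a Gaussian shift gives
$$
\mathbb P(\mathcal A)^2\le\exp\Big(C_0\sum_k\|M_k\|_F^2\Big)\,\mathbb P_{M=0}(\mathcal A).
$$
So it suffices to prove $\mathbb P(\mathcal A)\le e^{-cp}$ when all $M_k=0$.

Let $\ell_U$ be the likelihood ratio with respect to pure noise, and let $\mathbb E_0$ denote expectation under pure noise. For two frames put $W=U^\top U'$. The quantity $\log\mathbb E_0[\ell_U\ell_{U'}]$ is a sum over domains.

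A domain with $\tilde\Lambda_k\not\succeq0$ has $\|\tilde\Lambda_k\|<1$. By Gaussian integration, it contributes
$$
-\frac n2\log\det(I-\tilde\Lambda_kW\tilde\Lambda_kW^\top)=\frac n2\sum_{j\ge1}\frac1j\operatorname{tr}\big[(\tilde\Lambda_kW\tilde\Lambda_kW^\top)^j\big].
$$
For the other domains, note that the conditional mean of a standard Gaussian $n\times r$ matrix given its polar factor $\Psi$ is $c_n\Psi$, with $c_n\ge\sqrt n-\sqrt r$. Jensen's inequality gives $\mathbb Ee^{\langle B,\Psi\rangle}\le\exp(\|B\|_F^2/2c_n^2)$. Such a domain therefore contributes at most
$$
\frac{\|A_kWA_k^\top\|_F^2}{2c_n^2}\le(1+o(1))\frac n2\operatorname{tr}(\tilde\Lambda_kW\tilde\Lambda_kW^\top).
$$

Let $W_1=(WW^\top)^{1/2}$ and $W_2=(W^\top W)^{1/2}$, so that $W=W_1^{1/2}OW_2^{1/2}$ with $O$ orthogonal. In Schatten norms,
$$
\operatorname{tr}\big[(\tilde\Lambda_kW\tilde\Lambda_kW^\top)^j\big]\le\frac12\sum_{i=1}^2\|W_i^{1/2}\tilde\Lambda_kW_i^{1/2}\|_{2j}^{2j}\le\frac12\sum_{i=1}^2\operatorname{tr}(\tilde\Lambda_kW_i^j\tilde\Lambda_kW_i^j).
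$$
The first step is Hölder's inequality. The second is an equality for $j=1$. For $j>1$ and $\|\tilde\Lambda_k\|\le1$, it follows by complex interpolation. Apply the three-lines theorem to $z\mapsto W_i^{jz/2}\tilde\Lambda_kW_i^{jz/2}$ at $z=1/j$, with the operator norm on $\operatorname{Re}z=0$ and the Frobenius norm on $\operatorname{Re}z=1$.

The terms on the right are nonnegative. Summing over $k$ and $j$, and applying condition 2 with $A=W_i^j$, gives
$$
\mathbb E_0[\ell_U\ell_{U'}]\le\det(I-W^\top W)^{-(\beta+o(1))p/2}.
$$
For independent uniform frames, $W$ has density at most $(p'/2\pi)^{d^2/2}\det(I-W^\top W)^{(p'-2d-1)/2}$ on $\{\|W\|<1\}$ (Eaton, 1989, Chapter 7). With $\beta'=(1-\beta)/2$, the product of these two bounds is at most $(p/2\pi)^{d^2/2}e^{-\beta'p\|W\|_F^2/2}$. Hence
$$
\mathbb E_{U,U'}\Big[\mathbf 1\{|a^\top Wa|\ge\zeta^2/2\}\,\mathbb E_0[\ell_U\ell_{U'}]\Big]\le2\beta'^{-d^2/2}e^{-\beta'p\zeta^4/8}\le e^{-cp}. \tag{5}
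$$

For fixed data and $\hat u$, let $\nu$ be the measure $\mathbf 1_{\mathcal A}\ell_U\,dU$, with total mass $|\nu|$. Then
$$
\iint(a^\top Wa)^2\,d\nu\,d\nu=\Big\|\int Uaa^\top U^\top d\nu\Big\|_F^2\ge\zeta^4|\nu|^2 .
$$
Since $|a^\top Wa|\le1$, this implies $(\nu\otimes\nu)\{|a^\top Wa|\ge\zeta^2/2\}\ge\frac34\zeta^4|\nu|^2$. By (5),
$$
\mathbb P(\mathcal A)^2=(\mathbb E_0|\nu|)^2\le\mathbb E_0|\nu|^2\le2\zeta^{-4}e^{-cp}.\qquad\square
$$

**Lemma 4.** Let $U$ be a random matrix with a bounded number of orthonormal columns, and let $\mathcal D$ be any data. Suppose $\|U^\top U'\|\to0$ in probability, where $U'$ is a conditionally independent copy of $U$ given $\mathcal D$. Given $(U,\mathcal D)$, let $x\sim N(Ub,\,I+U\Lambda U^\top)$, with $b$ bounded and the spectrum of $I+\Lambda$ in $[C_0^{-1},C_0]$. Then the law of $(\mathcal D,x)$ is within total variation $o(1)$ of the law under which $x\sim N(0,I)$ independently of $\mathcal D$.

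*Proof.* The density of $x$ relative to $N(0,I)$ is $f(U^\top x)$, where $f$ is the density of $N(b,I+\Lambda)$ relative to $N(0,I)$. These functions are uniformly integrable, so we may replace $f$ by $f_B=\min(f,B)$ and let $B\to\infty$ at the end.

For standard Gaussian $x$, the maximal correlation of $U^\top x$ and $U'^\top x$ is $\|U^\top U'\|$ (Gebelein's inequality). The variance in $x$ of $\mathbb E[f_B(U^\top x)\mid\mathcal D]$ is therefore at most $B^2\,\mathbb E[\|U^\top U'\|\mid\mathcal D]$. This tends to zero in mean. $\square$

We now prove Theorem 1.

**Step 1: prior and side information.** Draw $V$ uniformly, keeping $m_k$ and $\Lambda_k$ fixed. Choose the midpoints so that $n_{k,+}\mu_{+,k}+n_{k,-}\mu_{-,k}=0$. An orthogonal transformation of the observations turns domain $k$ into $\sqrt{p/\tau_k}\,\hat\mu_k$ and $n_k-1$ independent $N(0,\Sigma_k)$ rows. No data are held out in this proof. We give the classifier one more row, and call the resulting $n_k\times p$ matrix $X_k$.

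Put $\eta=K\log^2p/p$. Then $\eta d\to0$ and $D/(\epsilon p)=o(\epsilon\eta)$. Let $R^+$ solve $R^+=s\mathcal F(R^+)+\eta I$. By Lemma 1,
$$
\rho(R^+)\le\rho_s+o(1). \tag{6}
$$
Put $J=R^+-\mathcal F(R^+)\succeq\eta I$. We also give the classifier the matrix $\sqrt p\,VJ^{1/2}$ plus independent standard Gaussian noise.

Let $\mathcal H_0$ be spanned by the columns of this noisy matrix and the $\hat\mu_k$, and write $P_t=P_{\mathcal H_t}$. For $t=0,\dots,T-1$, form $\mathcal H_{t+1}$ by querying each domain at $P_tv$ for each of its spike directions $v$. Given $V$, this is an exploration with at most $D$ steps.

Let $R_t,G_t$ be its matrices when $\mathcal H_t$ is complete. Once $\mathcal H_{t+1}$ is complete, $P_{\mathcal W_k}v=P_tv$ for every spike direction $v$ of domain $k$. Since $F_k(Q)$ depends on $Q$ only through $Q\Lambda_k$,
$$
G_{t+1}=J+\mathcal F(R_t)\qquad(t\ge-1),\qquad\text{where }R_{-1}=0 .
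$$

**Step 2: the exploration stabilizes.** Work on the event of Lemma 2. Since $G_t\succeq\eta I$, that lemma gives $(1-2\epsilon)G_t\preceq R_t\preceq(1+2\epsilon)G_t$.

Suppose $\pm(R_t-R^+)\preceq xR^+$ with $x\le1$. Monotonicity and concavity give
$$
\pm(G_{t+1}-R^+)\preceq x\mathcal F(R^+)\preceq(x/s)R^+ .
$$
So the same supposition holds at time $t+1$ with $x/s+4\epsilon$ in place of $x$. Starting from $x=1$ at $t=-1$, we get
$$
\pm(R_t-R^+)\preceq C\epsilon R^+\qquad(T/2\le t\le T). \tag{7}
$$
In particular, $\rho(R_T)\le\rho_s+o(1)$ by (6). Also $\mathcal F(R_t)\preceq\beta R_t$ for these $t$, where $\beta=s^{-1/2}<1$.

Define
$$
\tilde\Lambda_{k,t}=N_t^{1/2}L_k(Q_t)N_t^{1/2},\qquad\mathcal S_t(A)=\sum_k\gamma_k^{-1}\tilde\Lambda_{k,t}A\tilde\Lambda_{k,t}.
$$
Concavity gives $\mathcal F'(R_t)[R_t]\preceq\mathcal F(R_t)\preceq\beta R_t$. Conjugating by $N_t^{1/2}$ yields $\mathcal S_t(Q_t)\preceq\beta Q_t$. The map $\mathcal S_t$ preserves order and $Q_t\succ0$, so its spectral radius on symmetric matrices is at most $\beta$. It is self-adjoint, and hence
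$$
\|\mathcal S_t(A)\|_F\le\beta\|A\|_F\qquad(A\text{ symmetric},\ T/2\le t\le T). \tag{8}
$$

Let $\xi_t=\|N_t^{1/2}(R_{t+1}-R_t)N_t^{1/2}\|_F$. Concavity, the inequality $N_t\preceq N_{t-1}$, and (8) give
$$
\big\|N_t^{1/2}\{\mathcal F(R_t)-\mathcal F(R_{t-1})\}N_t^{1/2}\big\|_F\le\beta\xi_{t-1}\qquad(T/2+1\le t\le T).
$$
By (7), $G_{t+1}\preceq2R_t$. Applying Lemma 2 to the steps between $\mathcal H_t$ and $\mathcal H_{t+1}$ therefore gives
$$
\xi_t\le(1+\epsilon)\beta\,\xi_{t-1}+C\sqrt d\,D/(\epsilon p).
$$
By (7), $\xi_{\lceil T/2\rceil}\le\sqrt d$. Since $T/\log p\to\infty$, we conclude that $\xi_{T-1}\le\sqrt d\,\eta$. Consequently
$$
\operatorname{tr}\big[N_T\{\mathcal F(R_T)-\mathcal F(R_{T-1})\}\big]\le\sqrt d\,\xi_{T-1}\le d\eta\to0 . \tag{9}
$$

**Step 3: the unexplored data.** Write $P=P_T$ and $\tilde\Lambda_k=\tilde\Lambda_{k,T}$. Let $\mathcal G$ be generated by the queries, the added vectors, $PV$, and all $X_kP$. We reveal $\mathcal G$ to the classifier.

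The prior and the construction are equivariant under rotations. A rotation fixing $\mathcal H_T$ pointwise fixes everything that generates $\mathcal G$. Hence, given $\mathcal G$,
$$
U=(I-P)VN_T^{-1/2}
$$
is a uniform frame in $\mathcal H_T^\perp$.

Let $\mathcal U_k=X_k\mathcal W_k$. Since $X_k^\top\mathcal U_k\subset\mathcal H_T$, the only part of $X_k$ not determined by $\mathcal G$ is
$$
\tilde X_k=(I-P_{\mathcal U_k})X_k(I-P).
$$
Given $V$, we have observed $X_k$ only through the adaptively chosen linear measurements $X_kP$ and $P_{\mathcal U_k}X_k$. So its conditional law is the one obtained by treating $P$ and $\mathcal U_k$ as fixed.

Put $\Pi_{k,t}=(P_t\Sigma_kP_t)^\dagger$. By Gaussian regression and (F1), in orthonormal coordinates on $\mathcal U_k^\perp$ and $\mathcal H_T^\perp$, the matrices $\tilde X_k$ have the form in Lemma 3 with
$$
M_k=(I-P_{\mathcal U_k})X_k\Pi_{k,T}V\Lambda_kN_T^{1/2}.
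$$
Each $M_k$ is $\mathcal G$-measurable. The row covariance is a Schur complement of $\Sigma_k$, so its spectrum lies in $[C_0^{-1},C_0]$. We check that the three conditions of Lemma 3 hold with probability tending to one.

Condition 2 follows from (8). Taking $A=aa^\top$ in it gives $\|\tilde\Lambda_k\|^2\le\beta\gamma_k$, which is less than one if $\gamma_k<1$. If $\gamma_k\ge1$, Assumption 2 gives $\Lambda_k\succeq0$ and hence $\tilde\Lambda_k\succeq0$. This proves condition 1.

For condition 3, the columns of $\Pi_{k,T-1}V\Lambda_k=P_{T-1}VL_k(Q_{T-1})$ lie in $\mathcal W_k$. So we may replace $\Pi_{k,T}$ by $\Pi_{k,T}-\Pi_{k,T-1}$ in $M_k$. The matrix $\Sigma_k^{1/2}(\Pi_{k,T}-\Pi_{k,T-1})\Sigma_k^{1/2}$ is an orthogonal projection. Also $\max_k\|X_k\Sigma_k^{-1/2}\|^2\le Cp$ with probability tending to one. Thus, by (F1) and (9),
$$
\sum_k\|M_k\|_F^2\le Cp\sum_k\operatorname{tr}\big[N_T\{F_k(Q_T)-F_k(Q_{T-1})\}\big]=o(p).
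$$

A posterior copy $U'$ of $U$ is a randomized estimator. Lemma 3 therefore gives $a^\top U^\top U'a'\to0$ in probability for any $\mathcal G$-measurable unit vectors $a,a'$.

**Step 4: the test point.** Let $x$ be the test point and $y$ its label. The law of $(y,Px)$ depends on $V$ only through $PV$. Given $\mathcal G$, this pair is therefore independent of $U$ and the $\tilde X_k$.

Given all of these, $(I-P)x$ is Gaussian on $\mathcal H_T^\perp$ with covariance $I+U\tilde\Lambda_KU^\top$ and mean $Ub$. The vector $b$ is determined by $\mathcal G$, $y$ and $Px$, and is bounded in probability. Both $b$ and the range of $\tilde\Lambda_K$ lie in
$$
N_T^{1/2}\{\operatorname{span}(m_K)+\operatorname{range}(\Lambda_K)\},
$$
which has dimension at most $r+1$.

Apply Lemma 4 to the restriction of $U$ to this subspace. Up to total variation $o(1)$, we may replace $(I-P)x$ by independent noise. Then only $Px$ carries information about $y$. By (F1), every classifier has average error at least
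$$
\mathbb E\,\Phi\big(-\tfrac12\sqrt{\rho(R_T)}\big)-o(1)\ge\mathcal E(s)-o(1).
$$
The supremum in the definition of $\mathrm{Err}^*$ is at least this average. $\square$

### A.3 Proof of Theorem 2

For a subspace $\mathcal W$, put
$$
\psi_k(\mathcal W)=\log\det\{I+K\,P_{\mathcal W}(\Sigma_k-I)^2P_{\mathcal W}\}=\log\det(I+K\Lambda_kV^\top P_{\mathcal W}V\Lambda_k).
$$
Call a run of the greedy procedure *accurate* if, at every evaluation,
$$
\|\hat A_k-P_{\mathcal H}(\Sigma_k-I)^2P_{\mathcal H}\|\le\frac{\epsilon}{4rK}. \tag{10}
$$
The *ideal run* uses $P_{\mathcal H}(\Sigma_k-I)^2P_{\mathcal H}$ in place of $\hat A_k$, and is always accurate.

**Lemma 5.** Let $K\le\sqrt p/\log^2p$, and let $R$ correspond to the final subspace of the actual or the ideal run. Outside an event of vanishing probability, an accurate run has $\rho(R)\ge\rho_s-o(1)$.

*Proof.* Both matrices in (10) are positive semidefinite of rank at most $r$. Weyl's inequality gives $|\hat\psi_k(\mathcal W)-\psi_k(\mathcal W)|\le\epsilon/4$ for every $\mathcal W\subset\mathcal H$.

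Adding the range of $\hat A_k$ to $\mathcal W_k$ makes $\hat\psi_k(\mathcal W_k)=\hat\psi_k(\mathcal H)$. So each update of domain $k$ raises $\psi_k(\mathcal W_k)$ by at least $\epsilon/2$. Since $\psi_k\le C\log p=o(\epsilon T)$, no domain runs out of batches. At termination, therefore, $\psi_k(\mathcal H)-\psi_k(\mathcal W_k)\le2\epsilon$ for all $k$.

Let $Q=V^\top P_{\mathcal H}V$ and $Q_k=V^\top P_{\mathcal W_k}V\preceq Q$. The bound on the log determinants implies
$$
I+K\Lambda_kQ\Lambda_k\preceq e^{2\epsilon}(I+K\Lambda_kQ_k\Lambda_k).
$$
Let $I_k$ be the projection onto the range of $\Lambda_k$. Compressing to that range gives
$$
\Lambda_k(Q-Q_k)\Lambda_k\preceq C\epsilon\,(\Lambda_kQ_k\Lambda_k+I_k/K).
$$
Put $M=(I+\Lambda_kQ_k)^{-1}$, which has bounded norm. By (F1),
$$
M\Lambda_kQ_k\Lambda_kM^\top=\Lambda_kQ_k^{1/2}(I+Q_k^{1/2}\Lambda_kQ_k^{1/2})^{-2}Q_k^{1/2}\Lambda_k\preceq C_0F_k(Q_k).
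$$
Now (F2) yields
$$
F_k(Q)-F_k(Q_k)\preceq C_0M\Lambda_k(Q-Q_k)\Lambda_kM^\top\preceq C\epsilon F_k(Q_k)+E_k,
$$
with $E_k\succeq0$ and $\operatorname{tr}E_k\le C\epsilon/K$.

Either run is an exploration with at most $D$ steps, using a fraction $1-o(1)$ of each sample. Lemma 2 with $i=0$ gives
$$
R\succeq(1-o(1))\mathcal F(R)-E,\qquad E=C\sum_kE_k+\frac{CD}{\epsilon p}I .
$$
Here $\operatorname{tr}E\le C\epsilon+CdD/(\epsilon p)\to0$. Since $s<1$, Lemma 1 finishes the proof. $\square$

**Part (a).** The class searched by $\hat y_{\rm S}$ contains every affine rule whose direction lies in the final subspace of the ideal run. By Lemma 5 and (F1), with probability tending to one it contains a rule with error at most $\mathcal E(s)+o(1)$.

There are at most $K^D$ index sequences. For each, the score at a given point is a polynomial of degree at most $D+1$ in at most $D^2$ coefficients. By Warren (1968), $m$ real polynomials of degree at most $g$ in $\ell$ variables have at most $(Cgm)^\ell$ sign patterns. So the logarithm of the growth function on $2h$ points is at most
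$$
CD^2\log p\le CK^2\log^{7/2}p\le Cp\log^{-1/2}p=o(h).
$$
The class is independent of the held-out observations. The Vapnik–Chervonenkis inequality, applied to each label separately, shows that held-out errors approximate true errors uniformly over the class. This proves (a).

**Part (b).** We show that the actual run is accurate with probability tending to one. Let $n'$ be the batch size. First let $P$ be a projection of rank at most $D$ that is independent of a given pair of batches. Then
$$
P(S'-I)(S''-I)P-P(\Sigma_k-I)^2P=P(S'-\Sigma_k)(S''-I)P+P(\Sigma_k-I)(S''-\Sigma_k)P .
$$
On an independent subspace of dimension at most $2D$, a batch covariance has error at most $C\sqrt{D/n'}$. Also $\|(S''-I)P\|\le C\sqrt{p/n'}$. These standard Gaussian bounds fail with probability at most $Ce^{-D}$. Conditioning on $S''$ in the first term, the right side has norm at most
$$
C\sqrt{Dp}/n'\le C\sqrt{K/p}\,\log^{17/8}p=o(\epsilon/K),
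$$
because $K\le p^{1/3}/\log^2p$. Symmetrization does not increase this error, and truncation to rank $r$ at most doubles it.

It remains to justify the reuse of batches. Fix a domain $k$ and one of its pairs. Consider the modified run in which domain $k$ is never updated again once it reaches that pair. This run is independent of the pair and visits at most $KT+1$ subspaces. They include every subspace on which the actual run evaluates the pair. A union bound over all pairs shows that (10) fails with probability at most $C(KT)^2e^{-D}\to0$.

Lemma 5 now applies. Finally, $\dim\mathcal H\le D=o(h)$, so the held-out class means and covariance are consistent in norm on $\mathcal H$. Fisher's rule therefore has error $\Phi(-\sqrt{\rho(R)}/2)+o_p(1)$. All bounds depend only on $C_0$, $r$ and $s$, which gives uniformity. $\square$

### A.4 Proofs of the corollaries

**Corollary 1.** The function $\mathcal E$ is unchanged by rotations and by the midpoints. Since Theorem 2 is uniform, it also bounds $\mathrm{Err}^*$ from above. Both classifiers can be taken invariant under rotations and under translations of each domain, so their errors are at least $\mathrm{Err}^*$. Now let $s\downarrow1$ in Theorem 1 and $s\uparrow1$ in Theorem 2. For bounded $K$, the required continuity is in Proposition 1. $\square$

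**Corollary 2.** (a) Take $R=\mathcal F(0)$. Then $\Lambda_kQ\to0$ for all $k$, so $\mathcal F(R)=R+o(1)$. Lemma 1 gives $\rho_1=m_K^\top Qm_K+o(1)$. By the Woodbury identity, $m_K^\top Qm_K=u^\top A^{-1}u$.

In the model of ZFLH with $\bar\mu$ orthogonal to the spikes, $u$ and $A$ agree up to $o_p(1)$ with their signal vector and variance matrix. Their optimized error is $\Phi(-\frac12\sqrt{u^\top A^{-1}u})+o_p(1)$.

(b) Let $x$ be a large constant and $v$ a unit vector. Take balanced classes and
$$
\mu_1=\mu_2=\sqrt x\,v,\qquad\Sigma_1=I+x^4vv^\top,\qquad\Sigma_2=I,\qquad\gamma_1=\gamma_2=x^3 .
$$
In Theorem 4 of ZFLH, the signal vector has entries in $[0,x]$ and the variance matrix is at least $4x^3I$. So the limiting error of TLDA-E is at least $\Phi(-\frac12(2x)^{-1/2})$.

Here $d=1$ and $R>0$. Equation (1) gives $R\ge x^5/(R^{-1}+1+x^4)$, that is, $R\ge(x^5-1)/(1+x^4)$. Hence $\rho_1=xR/(1+R)\to\infty$ as $x\to\infty$. $\square$

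**Corollary 3.** Suppose first that $s\lambda^2>\gamma$. With $x=(s\lambda^2/\gamma-1)/(1+\lambda)$, each matrix $R=xv_kv_k^\top$ satisfies $R\preceq s\mathcal F(R)$. By (F3), some solution $R$ of (1) dominates all of them, and so
$$
R\succeq c\sum_{k<K}v_kv_k^\top\succeq c(K-1)a^2\,\bar u\bar u^\top,\qquad\bar u=\frac1{a(K-1)}\sum_{k<K}v_k .
$$
Since $Ka^2\to\infty$, we have $\|\bar u-u\|\to0$ and $u^\top Qu\to1$. Thus $\rho_s\to\kappa^2$.

Suppose next that $s\lambda^2<\gamma$. Put $x_0=s\kappa^2/\tau$ and $R=x_0uu^\top+x\sum_kv_kv_k^\top$. Then
$$
F_k(Q)\preceq\lambda^2(v_k^\top Rv_k)\,v_kv_k^\top,\qquad v_k^\top Rv_k\le x_0a^2+x(1+Ka^4).
$$
As $Ka^4\to0$, choosing $x=Ca^2$ with $C$ large gives $R\succeq s\mathcal F(R)$ and $u^\top Ru\to x_0$. Lemma 1 and Jensen's inequality give $\rho_s\le\kappa^2x_0/(1+x_0)+o(1)$. The reverse inequality holds because every solution dominates $x_0uu^\top$.

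In both cases, let $s\to1$ in Theorems 1 and 2. $\square$

### A.5 Proof of Theorem 3

Choose an integer $q\le(K-1)/2$ with $q=o(p)$ and $\omega=q/\sqrt p\to\infty$. Put
$$
\lambda=p^{-1/4},\qquad a=\omega^{-1/3},\qquad b=\sqrt{1-a^2}.
$$
Then
$$
q\lambda^2a^2=\omega^{1/3}\to\infty,\qquad q\lambda^2a^4=\omega^{-1/3}\to0,\qquad p\lambda^2=o(q). \tag{11}
$$

Let $u,e_1,\dots,e_q\in\mathbb R^p$ be orthonormal. Let $\theta_1,\dots,\theta_q\in\mathbb R^q$ be unit vectors with $\|\sum_j\theta_j\|\le q^{3/4}$. Define a model as follows.

- The target has $\mu_K=\kappa u$ and $\Sigma_K=I$.
- For $i\le q$, domain $i$ has $\mu_i=e_i$ and $\Sigma_i=I$.
- For $j\le q$, domain $q+j$ has zero mean difference and covariance $I+\lambda v_jv_j^\top$, where $v_j=au+b\sum_i\theta_{ji}e_i$.
- Every other domain has zero mean difference and identity covariance.

Let $\Theta_p$ consist of all such models, with arbitrary midpoints. Since $\omega\le\sqrt q$, the vector $\bar u=(aq)^{-1}\sum_jv_j$ satisfies
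$$
\|\bar u-u\|\le a^{-1}q^{-1/4}\le q^{-1/12}.
$$

**Part (a).** The oracle knows the $\theta_j$, because they are determined by inner products. Let $\hat\mu_i$ and $\hat\Sigma_k$ be the sample mean differences and unbiased within-class covariances, and set
$$
\hat v_j=\sum_i\theta_{ji}\hat\mu_i,\qquad\hat u=\frac1{\lambda abq}\sum_j(\hat\Sigma_{q+j}-I)\hat v_j .
$$
We have $\mathbb E\|\hat v_j\|^2\le C$ and $\mathbb E|v_j^\top\hat v_j-b|\le C/\sqrt p$. Given the $\hat v_j$, the mean of $\hat u$ is therefore $\bar u+O_p(1/(a\sqrt p))$.

The summands are conditionally independent, and $\mathbb E\|(\hat\Sigma_k-\Sigma_k)w\|^2\le C\|w\|^2$ for fixed $w$. So the expected squared distance of $\hat u$ from its conditional mean is at most $C/(q\lambda^2a^2)\to0$. Thus $\|\hat u-u\|\to0$ in probability.

The vector $\hat u$ is independent of the target sample. The rule with direction $\hat u$, centered at the target's sample midpoint, therefore has error tending to $\Phi(-\kappa/2)$.

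For the claim about $\mathcal E$, any solution of (1) satisfies $R\succeq c\sum_ie_ie_i^\top$. Hence $v_j^\top Qv_j\ge c$, and using (1) again,
$$
R\succeq c\lambda^2\sum_jv_jv_j^\top\succeq c\,q\lambda^2a^2\,\bar u\bar u^\top .
$$
By (11), $\rho_s\to\kappa^2$.

**Part (b).** Fix the $e_i$ and take all midpoints to be zero. Draw $u$ uniformly from the unit sphere orthogonal to the $e_i$, and draw the $\theta_j$ independently and uniformly. The constraint on $\sum_j\theta_j$ fails with probability at most $q^{-1/2}$, so it suffices to bound the average error under this prior.

Let $\hat e$ be the direction of the component of $\hat\mu_K$ orthogonal to the $e_i$, and let $t=\hat e^\top u$. By concentration,
$$
t=\kappa/\sqrt{\kappa^2+\tau_K}+o_p(1).
$$
Condition on $t$ and on the data of all domains other than $q+1,\dots,2q$. Then $u=t\hat e+\sqrt{1-t^2}\,\tilde u$, where $\tilde u$ is uniform on the unit sphere of a space of dimension $p-q-1$.

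The data of domain $q+j$ have the form $\sqrt\lambda\,f_jv_j^\top+Z_j$, with $f_j$ and $Z_j$ standard Gaussian. Condition also on the norms of the $f_j$. With probability tending to one, $\|f_j\|^2\le2n_{q+j}$ for all $j$.

For fixed $u$, let $\ell_u$ be the likelihood ratio of these $q$ domains against pure noise, averaged over the $\theta_j$ and the directions of the $f_j$. Independent uniform unit vectors $\theta,\theta'\in\mathbb R^m$ satisfy
$$
\mathbb Ee^{x\theta^\top\theta'}\le e^{x^2/(2m)},\qquad\mathbb Ee^{x(\theta^\top\theta')^2}\le(1-2x/m)^{-1/2}\quad(0\le x<m/2).
$$
Apply the first inequality to the directions of the $f_j$, and the second to the $\theta_j$. Using (11), we get, uniformly in $u$,
$$
\mathbb E_0\ell_u^2\le\prod_{j=1}^q\mathbb E\exp\big\{Cp\lambda^2(a^2+b^2\theta_j^\top\theta_j')^2\big\}\le\exp\{Cpq\lambda^2a^4+Cp\lambda^2\}=e^{o(p)} .
$$

Let $\hat w$ be any randomized unit-vector estimator. Under pure noise it is independent of $\tilde u$. The Cauchy–Schwarz inequality therefore gives, for every $\zeta>0$,
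$$
\mathbb P(|\hat w^\top\tilde u|>\zeta)^2\le e^{o(p)}\,\mathbb P_0(|\hat w^\top\tilde u|>\zeta)\le e^{o(p)-cp\zeta^2}\to0 .
$$
In particular, two posterior copies of $\tilde u$ are asymptotically orthogonal.

By Lemma 4, the component of the test point orthogonal to $\hat e$ can be replaced by independent noise, at a cost of $o(1)$ in total variation. The remaining coordinate has law $N(\pm\kappa t/2,1)$. Every classifier thus has average error at least
$$
\mathbb E\,\Phi(-\kappa|t|/2)-o(1)=\Phi\Big(-\frac{\kappa^2}{2\sqrt{\kappa^2+\tau_K}}\Big)-o(1).\qquad\square
$$
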